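# LIMITS OF THE APPROXIMATE PROJECTION CRITERION FOR METRIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A criterion of Durea derives metric regularity of a closed multifunction from a lower bound $\alpha$ on its Fréchet coderivative, imposed at the approximate projections of test points onto the graph. For every pair of nonzero Asplund spaces, with the sum norm on the product, we find the best constant in the conclusion for all radii. The published statement is false for $\alpha<1$ and can be strengthened for $\alpha\ge1$. We then study which test points are needed for local regularity. For $\alpha\ge1$, a set of test points suffices exactly when it is dense. For $\alpha<1$ and a Hilbert range space, any set without vertical segments may be omitted. If the range is also separable and of dimension at least two, omitting one segment from each vertical fibre can destroy the criterion.

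*2020 Mathematics Subject Classification:* 49J53, 49J52, 54C60.
*Key words:* Fréchet coderivative, metric regularity, approximate projections, best constants.

**1. Preliminaries.** Throughout, $X$ and $Y$ are nonzero real Asplund spaces and $X\times Y$ carries the norm $\|u\|+\|v\|$. Open and closed balls are written $B(x,r)$ and $D(x,r)$, and $\inf\emptyset=\infty$. Every multifunction $F:X\rightrightarrows Y$ has a nonempty closed graph $\operatorname{Gr}F$. For $p=(u,v)$ we put
$$f(p):=d(p,\operatorname{Gr}F),\qquad \Delta(p):=d(u,F^{-1}(v)),$$
so that $f\le\Delta$.

**Definition 1.1.** *The Fréchet normal cone $N(G,q)$ to a closed set $G$ at $q\in G$ consists of the functionals $q^*$ with $\langle q^*,q'-q\rangle\le o(\|q'-q\|)$ as $q'\to q$ in $G$. The Fréchet coderivative of $F$ at $q\in\operatorname{Gr}F$ is*
$$D^*F(q)(y^*):=\{x^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,q)\}.$$

**Definition 1.2.** *For a test point $p\notin\operatorname{Gr}F$ and $\theta>0$, let $\operatorname{pr}_\theta(p):=\{q\in\operatorname{Gr}F\mid\|p-q\|<f(p)+\theta\}$, and let*
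$$c(p):=\sup_{\theta>0}\ \inf\{\|x^*\|\mid x^*\in D^*F(q)(y^*),\ \|y^*\|=1,\ q\in\operatorname{pr}_\theta(p)\}.$$

Given $(x,y)\in\operatorname{Gr}F$ and $\alpha,r>0$, write $W:=D(x,r)\times D(y,r)$. We study the passage from
$$c(p)>\alpha\quad\text{for all }p\in W\setminus\operatorname{Gr}F\tag{1}$$
to
$$d(u,F^{-1}(v))\le a\,d((u,v),\operatorname{Gr}F)\quad\text{for all }u\in D(x,\rho),\ v\in D(y,\sigma).\tag{2}$$

Durea [3, Theorem 3.3] states that (1) implies (2) with $\rho=r/2$, $\sigma=r$ and some $a>0$. He works in spaces with a $C^1$-smooth Lipschitz bump function, which are Asplund. The explicit location of the hypothesis and of the conclusion is what distinguishes his statement from the criteria in [5]. Section 2 determines where the conclusion holds, and Section 3 examines where the hypothesis is needed.

We use three known principles.

(P1) (Ekeland; see [2].) Let $\varphi$ be continuous and bounded below on a complete metric space. For every $q_0$ there is $q_1$ which minimizes $\varphi+d(\cdot,q_1)$ and satisfies $\varphi(q_1)+d(q_0,q_1)\le\varphi(q_0)$.

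(P2) (Fuzzy sum rule [4].) Let $\psi_1,\psi_2$ be convex Lipschitz functions on an Asplund space, and let $q$ minimize $\psi_1+\psi_2$ on a closed set $G$. For every $\varepsilon>0$ there are $q'\in G\cap B(q,\varepsilon)$ and $q_1,q_2\in B(q,\varepsilon)$ such that $N(G,q')+\partial\psi_1(q_1)+\partial\psi_2(q_2)$ contains an element of norm less than $\varepsilon$.

(P3) (Borwein–Preiss; a case of [2, Theorem 2.5.2].) Put $\chi(u,v):=\|u\|+\|v\|^2$, and let $(\delta_i)_{i\ge0}$ be positive and summable. Suppose that $\varphi$ is continuous and bounded below on $X\times Y$, and $\varphi(p)\le\inf\varphi+\varepsilon$. Then there are $p'$ and a sequence $p_i\to p'$ such that $\chi(p-p')\le\varepsilon/\delta_0$ and $p'$ minimizes $\varphi+\sum_i\delta_i\chi(\cdot-p_i)$.

For $0<\beta\le1$ define
$$f_\beta(u,v):=\inf_{(u',v')\in\operatorname{Gr}F}\big(\beta\|u-u'\|+\|v-v'\|\big),\qquad \Sigma_\beta:=\{p\notin\operatorname{Gr}F\mid f_\beta(p)=f(p)\}.$$
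Then $f_\beta\le f$ and $f_\beta\le\beta\Delta$, and $\Sigma_1$ is the whole complement of the graph. Since $f(u',v)\le\|v-v'\|$ for $(u',v')\in\operatorname{Gr}F$,
$$(u,v)\in\operatorname{Gr}F\cup\Sigma_\beta\quad\text{whenever }u\text{ minimizes }f(\cdot,v)+\beta\|\cdot-u\|.\tag{3}$$
By (P1), therefore, for every $(u,v)$ there is $u_1\in X$ with
$$f(u_1,v)+\beta\|u_1-u\|\le f(u,v),\qquad (u_1,v)\in\operatorname{Gr}F\cup\Sigma_\beta.\tag{4}$$

**Lemma 1.1.** *If $p\in\Sigma_\beta$ and $c(p)>\beta$, then $\Delta(p)=f(p)$ and $\beta=1$.*

P r o o f. Let $p=(u,v)$ and $\mu=f(p)>0$. Choose $\theta>0$ and $c_0>\beta$ such that $\|x^*\|\ge c_0\|y^*\|$ for every normal $(x^*,-y^*)$ at a point of $\operatorname{pr}_\theta(p)$. Fix $\eta>0$ with $\beta+\eta<c_0(1-2\eta)$. Put $C=1+(1+1/\beta)/\eta$ and take $0<\varepsilon<\theta/C$.

Pick $(u_0,v_0)\in\operatorname{pr}_\varepsilon(p)$. By (P1) there is $q_1=(u_1,v_1)\in\operatorname{Gr}F$ which minimizes
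$$(u',v')\mapsto\|v-v'\|+\big(\beta\|u'-u_1\|+\eta\|v'-v_1\|\big)\tag{5}$$
on $\operatorname{Gr}F$ and satisfies
$$\|v-v_1\|+\beta\|u_1-u_0\|+\eta\|v_1-v_0\|\le\|v-v_0\|.$$
This inequality gives $\beta\|u_1-u_0\|\le\|v_1-v_0\|$, and also
$$\mu=f_\beta(p)\le\beta\|u-u_1\|+\|v-v_1\|<\mu+\varepsilon-\eta\|v_1-v_0\|.$$
Hence $\|v_1-v_0\|<\varepsilon/\eta$ and $\|p-q_1\|<\mu+C\varepsilon$.

Suppose that $v_1\ne v$. Apply (P2) to (5) with a tolerance smaller than $\eta$, $\|v-v_1\|$ and $\theta-C\varepsilon$. We obtain a normal $(x^*,-y^*)$ at a point of $\operatorname{pr}_\theta(p)$ with $\|x^*\|\le\beta+\eta$ and $\|y^*\|\ge1-2\eta$. This contradicts the choice of $\eta$.

Thus $v_1=v$ and $\Delta(p)<\mu+C\varepsilon$. Letting $\varepsilon\to0$ gives $\Delta(p)=\mu$. Finally, $\mu=f_\beta(p)\le\beta\Delta(p)$ forces $\beta=1$. $\square$

**2. Application to the size of the neighbourhoods.** For positive $\alpha,r,\rho,\sigma$, let $a^*$ be the infimum of the numbers $a$ such that (1) implies (2) for every $F:X\rightrightarrows Y$ and every $(x,y)\in\operatorname{Gr}F$. For $\rho<r$ put
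$$A(\alpha,r,\rho,\sigma):=\max\Big\{\frac1\alpha,\ \frac{\alpha\rho+\sigma}{\alpha^2(r-\rho)}\Big\}.$$

**Lemma 2.1.** *If $0<\beta<1$ and $\Sigma_\beta\cap W=\emptyset$, then (2) holds with $a=A(\beta,r,\rho,\sigma)$ whenever $\rho<r$ and $\sigma\le\beta r$.*

P r o o f. For $(u,v)\in W$ we have
$$f(u,v)\le\beta(r-\|u-x\|)\ \Longrightarrow\ \Delta(u,v)\le f(u,v)/\beta.\tag{6}$$
Indeed, the point $(u_1,v)$ in (4) then lies in $W$, hence in the graph.

Let $u\in D(x,\rho)$ and $v\in D(y,\sigma)$. Since $f(x,v)\le\sigma\le\beta r$, (6) gives $\Delta(x,v)\le\sigma/\beta$. Consequently $\Delta(u,v)\le\rho+\sigma/\beta$. This proves the assertion when $f(u,v)>\beta(r-\rho)$. Otherwise (6) applies to $(u,v)$. $\square$

**Theorem 2.1.** *For every pair of nonzero Asplund spaces,*
$$a^*=\begin{cases}1&\text{if }\alpha\ge1,\ \rho\le r,\ \sigma\le r,\\ A(\alpha,r,\rho,\sigma)&\text{if }\alpha<1,\ \rho<r,\ \sigma\le\alpha r,\\ \infty&\text{in all other cases.}\end{cases}$$

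P r o o f. Assume (1). If $\alpha\ge1$, Lemma 1.1 with $\beta=1$ gives $\Delta=f$ on $W$. If $\alpha<1$, it gives $\Sigma_\alpha\cap W=\emptyset$, and Lemma 2.1 applies. This proves the upper bounds.

For the lower bounds it is enough to treat $X=Y=\mathbb R$ and $(x,y)=(0,0)$. To see this, choose norm-attaining functionals $\xi\in X^*$ and $\zeta\in Y^*$ of norm one. The map $\Lambda(u,v)=(\xi(u),\zeta(v))$ has norm one and an isometric linear right inverse preserving the two factors. Given a closed set $G\subset\mathbb R^2$, let $\operatorname{Gr}F=\Lambda^{-1}(G)$. Then $f(p)$ and $\Delta(p)$ equal their planar counterparts at $\Lambda p$, and $\Lambda$ maps $\operatorname{pr}_\theta(p)$ into $\operatorname{pr}_\theta(\Lambda p)$. Every normal at $q$ has the form $(a_1\xi,a_2\zeta)$ with $(a_1,a_2)\in N(G,\Lambda q)$. So (1) passes from $G$ to $F$.

*The case $\alpha<1$.* Let $\alpha<k<1$ and $\varepsilon>0$. Consider a finite union $G$ of graphs of affine functions of slope $\pm k$, each defined on $\mathbb R$ or on $(-\infty,r+\varepsilon]$. For each such function $\varphi$ and $|s|\le r$,
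$$|s-s'|+|t-\varphi(s')|\ge|t-\varphi(s)|+(1-k)|s-s'|.$$
Hence $f(s,t)$ is the vertical distance to $G$, and $\operatorname{pr}_{(1-k)\varepsilon}(s,t)$ contains no endpoint of a half-line. Every other point of $G$ is the centre of a segment of slope $\pm k$ in $G$, so its normals satisfy $|x^*|=k|y^*|$. Thus (1) holds.

Take
$$G=\{(s,-ks)\mid s\in\mathbb R\}\cup\{(s,\sigma-k(r+2\varepsilon-s))\mid s\le r+\varepsilon\}.$$
The second piece stays below the level $\sigma$. Therefore, for $\rho<r$,
$$\Delta(\rho,\sigma)=\rho+\sigma/k,\qquad f(\rho,\sigma)=\min\{\sigma+k\rho,\ k(r+2\varepsilon-\rho)\}.$$
The quotient tends to $A(\alpha,r,\rho,\sigma)$ as $k\downarrow\alpha$ and $\varepsilon\downarrow0$, so $a^*\ge A(\alpha,r,\rho,\sigma)$. Since $a^*$ is nondecreasing in $\rho$, we also get $a^*=\infty$ for $\rho\ge r$.

If $\sigma>\alpha r$, arrange that $k(r+\varepsilon)<\sigma$ and take $G=\{(s,ks)\mid s\le r+\varepsilon\}$. Then $\Delta(0,\sigma)=\infty$.

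*The case $\alpha\ge1$.* In each of the following examples, if $p\in W\setminus G$ and $\theta$ is small, every point of $\operatorname{pr}_\theta(p)$ is the centre of a vertical segment in $G$. All normals there have $y^*=0$, so $c(p)=\infty$.

The set $G=\{0\}\times\mathbb R$ shows that $a^*\ge1$. If $\sigma>r$, the set $G=\{0\}\times(-\infty,(r+\sigma)/2]$ has $\Delta(0,\sigma)=\infty$. If $\rho>r$, the set $G=(\{0,r\}\times\mathbb R)\cup\{(\rho,0)\}$ has $\Delta(\rho,t)=\rho-r$ and $f(\rho,t)\le|t|$ for all $t\ne0$. $\square$

**Remark 2.1.** Theorem 3.3 of [3] is therefore false as stated when $\alpha<1$. For instance, let $F(u)=\{u/4\}$ for $u\le2$ and $F(u)=\emptyset$ otherwise. Then (1) holds at the origin with $r=1$ and $\alpha=1/5$, but $F^{-1}(1)=\emptyset$. The gap is in the proof of [3, Theorem 3.2], where Fermat's rule is used at a minimum over $D(x,r/2)$ which may lie on the boundary.

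For $\alpha<1$ and $\rho=r/2$, the largest admissible $\sigma$ is $\alpha r$, and the best constant is then $3/\alpha$. For $\alpha\ge1$, the radius $r/2$ can be doubled and the constant is $1$.

**3. Application to the choice of test points.** The vertical sections of a set $E\subset X\times Y$ are the sets $E_u:=\{v\mid(u,v)\in E\}$. We write $W^\circ$ for the interior of $W$.

**Definition 3.1.** *A set $E\subset X\times Y$ is $\alpha$-negligible if, for every $F$, every $(x,y)\in\operatorname{Gr}F$ and every $r>0$, the condition*
$$c(p)>\alpha\quad\text{for all }p\in W\setminus(E\cup\operatorname{Gr}F)\tag{7}$$
*implies (2) for some positive $a,\rho,\sigma$.*

Our positive results give more than the definition asks. With $\bar\alpha=\min\{\alpha,1\}$, we always deduce from (7) that
$$\Sigma_\beta\cap W^\circ=\emptyset\quad\text{for all }\beta<\bar\alpha.\tag{8}$$
Apply Lemma 2.1 with radii $r'\uparrow r$ and with $\beta\uparrow\bar\alpha$. It shows that (8) yields (2) with $a=A(\bar\alpha,r,\rho,\sigma)$ for all $\rho<r$ and $\sigma<\bar\alpha r$. For $\alpha<1$ this is the optimal constant of Theorem 2.1.

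**Theorem 3.1.** *Let $\alpha\ge1$. A set is $\alpha$-negligible if and only if it has empty interior.*

P r o o f. Assume (7), and let $\beta<1$. By Lemma 1.1, $f_\beta\le\beta\Delta=\beta f$ on $W\setminus E$. If $E$ has empty interior, continuity gives $f_\beta\le\beta f$ on $W^\circ$, and (8) follows.

If $E$ has an interior point, we may assume that $E\supset D(0,\varepsilon)\times D(0,\varepsilon)$. Let
$$\operatorname{Gr}F=\{(u,v)\mid\|u\|\ge\varepsilon\}\cup\{(0,v)\mid\|v\|\ge\varepsilon\}.$$
Normals with $y^*\ne0$ can occur only on $R=\{(0,v)\mid\|v\|=\varepsilon\}$. If $p=(u,v)\notin E\cup\operatorname{Gr}F$, then $\|v\|>\varepsilon$, $f(p)\le\|u\|$ and $d(p,R)\ge\|u\|+\|v\|-\varepsilon$. Hence $c(p)=\infty$.

However, for $\|y\|=\varepsilon$ and $0<t<1$ we have $\Delta(0,(1-t)y)=\varepsilon$ and $f(0,(1-t)y)\le t\varepsilon$. So (2) fails at $(0,y)$ for all $a,\rho,\sigma$. $\square$

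For $\alpha<1$ many more test points are needed. Our examples come from the next lemma.

**Lemma 3.1.** *Let $I$ be a nonempty compact metric space, and let $d\mapsto x_d\in X$ and $(d,v)\mapsto g_d(v)\in\mathbb R$ be continuous on $I$ and $I\times Y$. Assume that each $g_d$ is $1$-Lipschitz and that $\min_{D(v,t)}g_d=g_d(v)-t$ for all $v\in Y$ and $t>0$. For $0<k<1$ put*
$$h(u,v):=\min_{d\in I}\big(g_d(v)+k\|u-x_d\|\big),\qquad \operatorname{Gr}F:=\{h\le0\}.$$
*Then $F$ is $k$-Lipschitz for the Hausdorff distance, and $c\ge k$ outside $\operatorname{Gr}F\cup E^0$, where*
$$E^0:=\{(x_d,v)\mid d\in I,\ g_d(v)=h(x_d,v)\}.$$

P r o o f. The assumption on $g_d$ gives $d(v,F(u))\le\max\{h(u,v),0\}$. Since $h$ is $k$-Lipschitz in $u$, so is $F$.

Let $p=(u,v)\notin\operatorname{Gr}F\cup E^0$, so that $f(p)\le h(p)$. Take any points $q_n=(u_n,v_n)\in\operatorname{pr}_{1/n}(p)$, and let $d_n$ attain the minimum defining $h(q_n)\le0$. Then
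$$h(p)\le g_{d_n}(v)+k\|u-x_{d_n}\|\le\|v-v_n\|+k\|u-u_n\|<h(p)+\tfrac1n-(1-k)\|u-u_n\|.$$
Hence $u_n\to u$, and every cluster point $d$ of $(d_n)$ attains the minimum defining $h(p)$. As $p\notin E^0$, every such $d$ has $x_d\ne u$. Thus $x_{d_n}\ne u_n$ for large $n$.

For such $n$, let $e$ be the unit vector pointing from $u_n$ to $x_{d_n}$. Then $(u_n+te,v_n+tke')\in\operatorname{Gr}F$ for small $t>0$ and all $\|e'\|\le1$. Every normal $(x^*,-y^*)$ at $q_n$ therefore satisfies $\langle x^*,e\rangle+k\|y^*\|\le0$, so $\|x^*\|\ge k\|y^*\|$. Since the points $q_n$ were arbitrary, $c(p)\ge k$. $\square$

**Definition 3.2.** *A set $E\subset X\times\mathbb R^m$ is $\gamma$-tame if it is a finite Boolean combination of sets $\{Q=0\}$ and $\{Q>0\}$, where each $Q(u,v)$ is a polynomial in $v$ whose coefficients are locally $\gamma$-Hölder functions of $u$.*

For example, semialgebraic subsets of $\mathbb R^n\times\mathbb R^m$ are $1$-tame.

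**Theorem 3.2.** *Let $0<\alpha<1$. Every section of an $\alpha$-negligible set has empty interior. Conversely, $E$ is $\alpha$-negligible in each of the following cases:*

*(i) the projection of $E$ on $Y$ has empty interior;*

*(ii) $Y$ is finite dimensional or a Hilbert space, and no section $E_u$ contains a nondegenerate segment;*

*(iii) $Y$ is the Euclidean space $\mathbb R^m$, $E$ is $\gamma$-tame with $\gamma>1/2$, and every section $E_u$ has empty interior.*

P r o o f. Suppose that $B(v_0,\varepsilon)\subset E_{u_0}$. Apply Lemma 3.1 with $\alpha<k<1$ and a single index $d$, taking $x_d=u_0$ and $g_d(v)=\varepsilon-\|v-v_0\|$. Then $E^0\setminus\operatorname{Gr}F\subset E$, so (7) holds. The range of $F$ misses $B(v_0,\varepsilon)$, while $F(u_0)$ contains the boundary of this ball. Hence $E$ is not negligible.

For the converse, assume (7) and put $O:=W^\circ\cap\bigcup_{\beta<\alpha}\Sigma_\beta$. By Lemma 1.1, $O\subset E$. To prove (8), suppose that $p=(u,v)\in O$. Fix $\beta<\beta'<\alpha$ with $p\in\Sigma_\beta$.

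For each $w\in Y$, (4) provides $u(w)$ with $(u(w),w)\in\operatorname{Gr}F\cup\Sigma_{\beta'}$ and
$$f(u(w),w)+\beta'\|u(w)-u\|\le f(u,w).$$
On the other hand,
$$f(u(w),w)\ge f_\beta(u(w),w)\ge f(p)-\beta\|u(w)-u\|-\|w-v\|.$$
Together these give
$$(\beta'-\beta)\|u(w)-u\|\le f(u,w)+\|w-v\|-f(p).\tag{9}$$

(i) The right side of (9) is at most $2\|w-v\|$. So $(u(w),w)\to p$ as $w\to v$, and $(u(w),w)\in O\subset E$ for all $w$ near $v$. This contradicts (i).

(ii) Suppose first that
$$\text{there is }z\in F(u)\text{ with }\|v-z\|=f(p).\tag{10}$$
For $w$ in the segment $[v,z)$,
$$f(u,w)\le\|w-z\|=f_\beta(p)-\|v-w\|\le f_\beta(u,w)\le f(u,w).$$
Thus $\{u\}\times[v,z)\subset\Sigma_\beta$, and an initial part of this segment lies in $O\subset E$. It is therefore enough to find a point of $O$ satisfying (10).

For any $p\in\Sigma_\beta$, take $(u_n,z_n)\in\operatorname{Gr}F$ whose distance to $p$ tends to $f(p)$. Since $f_\beta(p)=f(p)$ and $\beta<1$, we have $u_n\to u$ and $\|v-z_n\|\to f(p)$. If $\dim Y<\infty$, a cluster point of $(z_n)$ gives (10).

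Now let $Y$ be a Hilbert space. For $K>0$ the function
$$\varphi(u',w):=f(u',w)+\beta\|u'-u\|+K\|w-v\|^2$$
is at least $f(p)-\|w-v\|+K\|w-v\|^2\ge\varphi(p)-1/(4K)$. Apply (P3) with $\sum\delta_i=\beta'-\beta$. For large $K$ the resulting point $p'$ lies in $W^\circ\setminus\operatorname{Gr}F$. Freezing the second variable and using (3) gives $p'\in\Sigma_{\beta'}$, so $p'\in O$.

Rename $p'$ as $p=(u,v)$, put $\mu=f(p)$, and choose $(u_n,z_n)$ as above. Freezing the first variable gives $y^*\in Y$ and $C>0$ with
$$f(u,v+e)\ge\mu+\langle y^*,e\rangle-C\|e\|^2\qquad(e\in Y).$$
Here $\|y^*\|\le1$, because $f$ is $1$-Lipschitz. For $e=-t(v-z_n)$ with $0<t<1$, the left side is at most $(1-t)\mu+o(1)$ as $n\to\infty$. Letting $n\to\infty$ and then $t\to0$, we get $\liminf\langle y^*,v-z_n\rangle\ge\mu$. Hence $\|v-z_n-\mu y^*\|^2\to0$, and (10) holds.

(iii) Let $\mathcal Q$ be the finite family consisting of the functions which define $E$ and all their partial derivatives in $v$. Choose $p\in O$ so that as few members of $\mathcal Q$ as possible vanish at $p$. Then there is an open set $V$ with $p\in V\subset W^\circ\setminus\operatorname{Gr}F$ such that exactly the same members vanish at every point of $O\cap V$.

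Take $z$ as in (10), and a point $w_0$ of the open segment $(v,z)$ with $(u,w_0)\in V$. We saw in (ii) that $(u,w_0)\in O$. By (9),
$$(\beta'-\beta)\|u(w)-u\|\le\|w-z\|+\|w-v\|-\|v-z\|.$$
The right side is nonnegative, smooth near $w_0$, and zero at $w_0$. Hence $\|u(w)-u\|\le C\|w-w_0\|^2$ near $w_0$, for some $C$. In particular, $(u(w),w)\in O\cap V$ for $w$ near $w_0$.

Let $Q\in\mathcal Q$ vanish at $(u,w_0)$. Then $Q(u(w),w)=0$ near $w_0$, so $|Q(u,w)|\le C'\|w-w_0\|^{2\gamma}$. As $2\gamma>1$, the first partial derivatives of $Q$ in $v$ vanish at $(u,w_0)$. They belong to $\mathcal Q$, so by induction the derivatives of all orders vanish there, and $Q(u,\cdot)\equiv0$.

Thus every member of $\mathcal Q$ has constant sign on $\{u\}\times B(w_0,\varepsilon)$ for some $\varepsilon>0$. Since $(u,w_0)\in E$, we get $B(w_0,\varepsilon)\subset E_u$, a contradiction. $\square$

**Corollary 3.1.** *Let $0<\alpha<1$.*

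*(a) If $Y=\mathbb R$, a set is $\alpha$-negligible if and only if all its sections have empty interior.*

*(b) For any $Y$, the complement of a product $U\times V\subset X\times Y$ is $\alpha$-negligible if and only if $U=X$ and $V$ is dense.*

Corollary 3.1(a) and Theorem 3.2(iii) suggest that it is always enough to test a dense subset of each vertical fibre. The next theorem shows that this is false, that segments cannot be allowed in (ii), and that the number $1/2$ in (iii) cannot be lowered.

**Theorem 3.3.** *Let $0<\alpha<1$, and let $Y$ be a separable Hilbert space of dimension at least two.*

*(a) There is a closed bounded set $E\subset X\times Y$ which is not $\alpha$-negligible, although each of its sections is a segment, a point or empty. More precisely, there is a multifunction $F$, Lipschitz for the Hausdorff distance, such that $0\in F(0)$, $0\notin\operatorname{int}F(X)$, and $c>\alpha$ on $(X\times D(0,1))\setminus(E\cup\operatorname{Gr}F)$.*

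*(b) If $Y=\mathbb R^m$ and $0<\gamma<1/2$, there is a $\gamma$-tame set which is not $\alpha$-negligible and all of whose sections are hyperplanes.*

P r o o f. Fix $\alpha<k<1$, $0<\tau<1/4$, a unit vector $e\in X$ and an orthonormal basis $e_0,e_1,\dots$ of $Y$. We make the following choices.

- For (a), $J$ is the set of all nonzero indices of the basis and $r_{ij}=\tau^{2^i3^j}$.
- For (b), $\tau=2^{-1/\gamma}$, $J=\{1\}$ and $r_{1j}=\tau^j/8$.

Let $I$ be the compact space of arrays $d=(d_{ij})_{i\in J,\,j\ge1}$ with entries in $\{-1,0,1\}$, and put $\pi(d)=\sum_{i,j}d_{ij}r_{ij}$. Up to a common factor the weights are distinct powers of $\tau$, and $2\tau/(1-\tau)<1$. So $\pi$ is injective. Summing a geometric series shows that, in both cases,
$$|\pi(d)-\pi(d')|\le2^{-i}\tau^j\quad\text{if }d,d'\text{ differ only in row }i,\text{ at places }l\ge j\ge1.\tag{11}$$

We read each row as a signed binary expansion, with tails $T_{ij}(d)=\sum_{l>j}2^{-l}d_{il}$ for $j\ge0$. Define
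$$S(d)=\sum_{i\in J}2^{-i}T_{i0}(d)e_i,\qquad Z(d)=\sum_{i\in J}2^{1-i}\sum_{j\ge0}(4\tau)^jT_{ij}(d)^2.$$
For $z\perp e_0$ let $n(z)=(z+e_0)/\|z+e_0\|$. This map is smooth. It is $1$-Lipschitz because $n(z)$ is the projection of $z+e_0$ on the unit ball. Apply Lemma 3.1 with
$$x_d=\pi(d)e,\qquad g_d(v)=Z(d)-\langle n(S(d)),v\rangle.$$
The zero array shows that $0\in F(0)$. For $t>0$ we have $g_d(-te_0)>0$ for every $d$, so $-te_0\notin F(X)$.

Put $E=E^0\cap(X\times D(0,1))$. This set is closed and bounded because $I$ is compact. By Lemma 3.1, $c\ge k$ on $(X\times D(0,1))\setminus(E\cup\operatorname{Gr}F)$, so $E$ is not $\alpha$-negligible.

Only the sections over the points $x_d$ can be nonempty. Since $\pi$ is injective, the section over $x_d$ consists of the $v\in D(0,1)$ satisfying
$$g_{d'}(v)-g_d(v)+k|\pi(d')-\pi(d)|\ge0\quad\text{for all }d'\in I.\tag{12}$$
It is closed and convex. Fix $d$ and a point $v$ of this section.

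*Step 1: no row of $d$ is eventually $1$ or eventually $-1$.* Suppose that row $i$ is eventually equal to $\epsilon\in\{-1,1\}$. Let $j\ge0$ be least such that $d_{il}=\epsilon$ for all $l>j$. Form $d'$ by replacing these entries by $0$ and, if $j\ge1$, replacing $d_{ij}$ by $d_{ij}+\epsilon$. This is an admissible entry because $d_{ij}\ne\epsilon$.

The tails $T_{il}$ with $l<j$ do not change. Those with $l\ge j$ change from $\epsilon2^{-l}$ to $0$. Hence
$$Z(d)-Z(d')\ge2^{1-i}\tau^j.$$
If $j\ge1$, then $S(d')=S(d)$, and (11) contradicts (12). If $j=0$, then $\langle n(S),v\rangle$ changes by at most $2^{-i}$ and $\pi$ by at most $2^{-i}\tau$. Since $1+\tau<2$, this again contradicts (12).

*Step 2: linear equations for $v$.* Fix $i\in J$ and $\epsilon\in\{-1,1\}$. By Step 1 there are infinitely many $j$ with $d_{ij}\ne\epsilon$. For such $j$, form $d'$ by adding $\epsilon$ to $d_{ij}$, and put $t=\epsilon2^{-j}$. The tails $T_{il}$ with $l<j$ increase by $t$, and all other tails are unchanged. As $j\to\infty$ through these values,
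$$g_{d'}(v)-g_d(v)=2^{-i}t\big(b_i(d)-\langle n'(S(d))e_i,v\rangle\big)+o(t),$$
where
$$b_i(d):=4\sum_{l\ge0}(4\tau)^lT_{il}(d).$$
By (11), $|\pi(d')-\pi(d)|=o(t)$. Using (12) for both signs $\epsilon$, we obtain
$$\langle n'(S(d))e_i,v\rangle=b_i(d)\qquad(i\in J).\tag{13}$$

*Step 3: proof of (a).* The operator $n'(z)$ is a positive multiple of the orthogonal projection onto $n(z)^\perp$, restricted to $e_0^\perp$. Since $\langle n(z),e_0\rangle>0$, it maps $e_0^\perp$ isomorphically onto $n(z)^\perp$. The vectors $n'(S(d))e_i$ therefore span a dense subspace of $n(S(d))^\perp$, and (13) confines $v$ to a line. Being closed, bounded and convex, the section is a segment or a point.

*Step 4: proof of (b).* Here there is only one row. If $d$ and $d'$ first differ at place $j$, then
$$|\pi(d)-\pi(d')|\ge\frac{\tau^j}{24},\qquad |T_{1l}(d)-T_{1l}(d')|\le4\cdot2^{-j}=4\tau^{\gamma j}\quad(l\ge0).$$
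So $T_{10}$ and $b_1$ are $\gamma$-Hölder functions of $x_d$. By McShane's formula they extend to $\gamma$-Hölder functions $T,b:X\to\mathbb R$. The set
$$\big\{(u,v)\mid\langle n'(\tfrac12T(u)e_1)e_1,v\rangle=b(u)\big\}$$
is $\gamma$-tame, and its sections are hyperplanes. By (13) it contains $E$, so it is not $\alpha$-negligible. $\square$

**Remark 3.1.** We leave the case $\gamma=1/2$ open. For $\alpha<1$ and $\dim Y\ge2$, we do not characterize all negligible sets.

We end by comparing these results with earlier ones. Coderivative conditions at approximate projections onto the values of a multifunction appear in Ledyaev and Zhu [9]. The version with projections onto the graph is Durea's [3], who builds on the error bounds of Jourani [8].

The combination of (P1) and (P2) in Lemma 1.1 is the standard route to such criteria [5]. Implication (6) is a graph version of Milyutin regularity on a fixed set, which is characterized in [6] and [7], and the passage from (6) to Lemma 2.1 is a familiar argument. The derivation of a nearest point from a subgradient in Theorem 3.2(ii) follows the method of Borwein and Fitzpatrick [1].

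The characterizations in [6] and [7] impose their conditions at all points of the graph in a region, so the choice of test points does not arise there. To our knowledge, the exact value of $a^*$ and Theorems 3.1–3.3 are new.
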